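# Which Input Should We Freeze? Short Proofs of Two Causal Minimax Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor may be deployed where some causal mechanisms have changed. Liu et al. (2023) gave a graphical condition under which the interventional predictor built on all stable variables is minimax optimal against such changes. Earlier arguments pass through a conditional distribution that is invariant across environments. We show that this step can be omitted. Replace the target by a constant in every mutable equation. The predictor then becomes the conditional mean, on any graph, and under the graphical condition its error is unchanged, sample by sample. These two observations prove the theorem against all measurable competitors, without *d*-separation, do-calculus or an earlier minimax result. Freezing the mutable noises instead of the target proves the second theorem of Liu et al., which identifies the worst-case risk.

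## 1 Introduction

Dataset shift can often be traced to a few mechanisms of the system that generates the data. For example, hospitals may differ in how they order a test, although the disease produces the same symptoms everywhere. One then separates the covariates into a mutable set $M$ and a stable set $S$, and removes the mutable mechanisms by intervention (Subbaswamy et al., 2019). Each $S'\subseteq S$ gives a predictor $f_{S'}(\boldsymbol x)=\mathbb E[Y\mid \boldsymbol x_{S'},do(\boldsymbol x_M)]$.

Liu et al. (2023) proved two theorems about these predictors. Their Thm. 4.1, our main subject, says that $f_S$ has the smallest worst-case risk if no stable child of $Y$ descends from a mutable child of $Y$. Their Thm. 4.8 says that the worst-case risk can always be computed over deterministic interventions. The existing routes to the first theorem show that $f_S$ is an ordinary regression on a suitable set of covariates, in every environment. *Does the proof need this fact?*

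It does not. We pair each environment with a modified one and apply Bayes' rule only in the latter. No conditional distribution of $Y$ is computed in the original environment.

**Contributions.**

1. We give a self-contained, two-paragraph proof of the graphical theorem (Appx. A.1).
2. We derive the worst-case risk theorem from one application of Fubini's theorem (Appx. A.3).
3. We show by example that the maxima in these statements need not exist, so in general they must be read as suprema (Appx. A.2).

## 2 Related work

**Minimax optimality of invariant predictors.** Liu et al. (2023) remove the "do" from $f_S$ and then cite Thm. 4 of Rojas-Carulla et al. (2018). That theorem takes the worst case over all distributions sharing one conditional. This family is generally larger than the one reached by changing mutable mechanisms, so a further argument is needed.

The closest later work is Kühne et al. (2026, Thm. 5). They point out this limitation of the cited theorem and prove worst-case optimality, among all measurable predictors, of regression on the *stable blanket* of Pfister et al. (2021). Their setting also allows added edges and other losses. As laid out in their main text, the argument has three ingredients:

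- invariance of the blanket, from a *d*-separation in a graph with an environment node;
- optimality of the blanket among predictors that avoid certain forbidden descendants of $Y$;
- an environment in which $Y$ is conditionally independent of those descendants.

To deduce the theorem of Liu et al., one must also identify $f_S$ with the blanket regression. Our proof replaces these four steps by a cancellation and a coupling.

We keep the outer scheme of these works, which is to find an environment where the candidate is optimal and its risk is unchanged. That scheme appears in Rojas-Carulla et al. (2018) and Christiansen et al. (2022).

**Edge interventions.** Fixing the value passed along selected edges is a known operation (Shpitser & Tchetgen Tchetgen, 2016). Subbaswamy et al. (2022) use it to construct stable predictors and study their minimax properties. We use it to construct the adversary. The cancellation of factors free of $y$ is the familiar ignorability argument (Rubin, 1976), and Liu et al. use it too.

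**Deterministic policies.** A randomized policy is a mixture of deterministic ones. This is standard in team theory (Yüksel & Saldi, 2017), and Wang et al. (2021) use the corresponding fact for robustness in discrete causal networks. Our proof of the second theorem applies this known idea. It replaces the variable-by-variable maximization of Liu et al. and their use of Berge's maximum theorem.

## 3 Preliminary

Let $G$ be a directed acyclic graph over a target $Y$ and covariates $\mathbf X=(X_1,\dots,X_d)$, each ranging over a Borel subset of $\mathbb R$. We write $\mathbf{Pa}$, $\mathbf{Ch}$ and $\mathbf{De}$ for parents, children and descendants. The sets $S$ and $M$ partition $\{1,\dots,d\}$.

**Assumption 3.1 (Structural causal model).** In environment $e\in\mathcal E$, each variable satisfies $V_i=g_i^e(\mathbf{Pa}(V_i),U_i)$, with Borel functions $g_i^e$ and independent noises $U_i$. For $Y$ and $\mathbf X_S$, the function and the noise law do not depend on $e$. The range of $Y$ is bounded.

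Every law that factorizes along $G$ has such a representation, through conditional quantile functions.

**Assumption 3.2 (Unrestricted shifts).** Every choice of functions and noise laws for $\mathbf X_M$ is an environment in $\mathcal E$.

This is the shift model of Liu et al., who describe it in words and rely on it in both proofs. Without an assumption of this kind the graphical theorem is false (Appx. B.3). They also ask for continuous bounded mechanisms. Appx. B.2 covers the reading in which $\mathcal E$ is restricted to these.

**Risks.** For a Borel predictor $f$, put

$$
r_e(f):=\mathbb E_{P^e}\big[(Y-f(\mathbf X))^2\big],\qquad \mathcal R(f):=\sup_{e\in\mathcal E}r_e(f).
$$

The statement $S^*=S$ means that $S$ minimizes $\mathcal R(f_{S'})$ over $S'\subseteq S$. Ties are possible.

**The predictor $f_S$.** Let $C:=\{i\in S: Y\to X_i\}$ index the stable children of $Y$. Under $do(\boldsymbol x_M)$, the joint law is the product of the causal factors of $Y$ and $\mathbf X_S$. Factors free of $y$ cancel in Bayes' rule, so the definition of $f_S$ reads

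$$
f_S(\boldsymbol x)=\frac{\int y\,q(\boldsymbol x,y)\,dy}{\int q(\boldsymbol x,y)\,dy},\qquad
q(\boldsymbol x,y):=p(y\mid \boldsymbol{pa}(y))\prod_{i\in C}p(x_i\mid \boldsymbol{pa}(x_i)). \tag{1}
$$

We set $f_S=0$ where the denominator is $0$ or $\infty$. Here $dy$ and $dx_i$ denote fixed $\sigma$-finite measures, so discrete variables are included. We use densities as Liu et al. do, but only for the factors in $q$. Appx. B.1 dispenses with these as well.

## 4 Minimax analysis by freezing inputs

We first state the main theorem. We then give an example outside its scope, and finally identify the worst-case risk on an arbitrary graph.

**Theorem 4.1 (Graphical condition; Liu et al., Thm. 4.1).** *Under Asm. 3.1 and 3.2, let $\mathbf X_M^0:=\mathbf X_M\cap\mathbf{Ch}(Y)$ and $\mathbf W:=\mathbf{De}(\mathbf X_M^0)\setminus\mathbf X_M^0$. If $Y$ has no child in $\mathbf W$, then $\mathcal R(f_S)\le\mathcal R(f)$ for every Borel $f$. In particular, $S^*=S$.*

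Given $e$, let $e'$ be the environment in which the mutable equations receive a constant in place of $Y$. The proof is the chain

$$
r_e(f_S)=r_{e'}(f_S)\le r_{e'}(f)\le\mathcal R(f). \tag{2}
$$

The first inequality holds on every graph. The graphical condition is used only for the equality, where it ensures that the change never reaches a variable in $q$.

**Example 4.2.** In the graph $X_2\to Y\to X_M\to X_1$, passing to $e'$ can alter $X_M$ and $X_1$, but $f_S$ reads only $X_2$. If we add the edge $Y\to X_1$, then $q$ contains both altered variables, and the equality in (2) can fail.

In that case $S$ can be suboptimal, as Liu et al. observed. The following instance also shows that a worst environment need not exist.

**Claim 4.3.** *There is a three-variable model with compact ranges and continuous bounded stable mechanisms in which*

$$
\mathcal R(f_S)=\tfrac{25}{108}>\tfrac{24}{108}=\mathcal R(f_\emptyset),
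$$

*and no environment attains $\mathcal R(f_S)$.*

For general graphs, let $\mathcal B$ be the set of tuples $h=(h_i)_{i\in M}$, where $h_i$ is a Borel map from the range of $\mathbf{Pa}(X_i)$ to the range of $X_i$. Write $r_h$ for the risk under the equations $X_i=h_i(\mathbf{Pa}(X_i))$, $i\in M$. Put $\mathcal L(f):=\sup_{h\in\mathcal B}r_h(f)$.

**Theorem 4.4 (Worst-case risk; Liu et al., Thm. 4.8).** *Under Asm. 3.1 and 3.2, $\mathcal L(f)=\mathcal R(f)$ for every bounded Borel $f$. If some environment attains this value, then so does some $h\in\mathcal B$. In particular, the optimal subsets are the minimizers of $\mathcal L(f_{S'})$.*

**Remark 4.5.** Liu et al. write both quantities as maxima. Whenever their maximum over environments exists, Thm. 4.4 gives their statement as written. Claim 4.3 shows that its existence does not follow from their hypotheses.

## 5 Conclusion

Both theorems follow from fixing one input of the mutable equations. Fixing the target makes $f_S$ the conditional mean and, under the graphical condition, preserves its error. Fixing the noise writes each environment as a mixture of deterministic interventions. We have not revisited the results of Liu et al. on causal discovery or search complexity.

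## Appendix A. Proofs of the minimax results

### A.1 Proof of Thm. 4.1: Freezing the target

**Theorem 4.1.** *If $Y$ has no child in $\mathbf W$, then $\mathcal R(f_S)\le\mathcal R(f)$ for every Borel $f$.*

*Proof.* Fix $e\in\mathcal E$ and a value $y_0$ of $Y$. Write $y_0$ in place of $Y$ in every mutable equation of $e$. By Asm. 3.2, the result is an environment $e'\in\mathcal E$.

**i) $f_S$ is optimal in $e'$.** In $e'$, the only causal factors that contain $y$ are those in $q$. Hence

$$
P^{e'}(d\boldsymbol x,dy)=q(\boldsymbol x,y)\,dy\,\nu(d\boldsymbol x),\qquad
\nu(d\boldsymbol x):=\prod_{i\in C}dx_i\prod_{i\notin C}P^{e'}(dx_i\mid\boldsymbol{pa}(x_i)),
$$

where $\nu$ does not involve $y$. Bayes' rule and (1) give $f_S(\mathbf X)=\mathbb E_{P^{e'}}[Y\mid\mathbf X]$. Therefore $r_{e'}(f_S)\le r_{e'}(f)$.

**ii) $f_S$ has the same risk in $e$ and $e'$.** Run both models on the same noises. Only the equations of $\mathbf X_M^0$ differ, so only variables in $\mathbf D:=\mathbf X_M^0\cup\mathbf W$ can take different values. By acyclicity $Y\notin\mathbf D$, and by hypothesis no stable child of $Y$ is in $\mathbf D$. The parents of these vertices also lie outside $\mathbf D$, because $\mathbf D$ contains the children of its members. This accounts for every variable in $q$. Thus $Y$ and $f_S(\mathbf X)$ are the same in both runs, and $r_e(f_S)=r_{e'}(f_S)$.

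Together, i) and ii) give (2). Take the supremum over $e$. ∎

### A.2 Details of Claim 4.3: An unattained worst case

*Proof.* Let $Y\in\{0,1\}$ with $P(Y=1)=2/3$, and let $X_M\in[0,1]$ be a mutable child of $Y$. The stable covariate is

$$
X_1=Y\,X_M\max(U+X_M,0),\qquad U\sim\mathrm{Unif}[-1,1].
$$

Then $f_\emptyset=2/3$, with risk $2/9=24/108$ in every environment.

Put $t=t(m):=P(X_1=0\mid Y=1,do(X_M=m))$. We have $t(0)=1$, and $t(m)=(1-m)/2$ for $m>0$. In particular, $t$ never equals $1/2$.

Almost surely, $f_S=1$ when $X_1>0$, and $f_S=2t/(2t+1)$ when $X_1=0$. In any environment, the expected loss given $Y$ and $X_M=m$ is therefore

$$
\frac{t}{(2t+1)^2}<\frac18\quad\text{if }Y=1,\qquad\qquad
\Big(\frac{2t}{2t+1}\Big)^2\le\frac49\quad\text{if }Y=0.
$$

The first bound is strict because $(2t+1)^2-8t=(2t-1)^2>0$. Hence every environment satisfies

$$
r_e(f_S)<\tfrac23\cdot\tfrac18+\tfrac13\cdot\tfrac49=\tfrac{25}{108}.
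$$

The mechanisms $X_M=\varepsilon Y$ approach this value as $\varepsilon\downarrow0$. ∎

### A.3 Proof of Thm. 4.4: Freezing the noise

**Theorem 4.4.** *For bounded Borel $f$, we have $\mathcal L(f)=\mathcal R(f)$. If an environment attains this value, so does some $h\in\mathcal B$.*

*Proof.* Each $h\in\mathcal B$ defines an environment, so $\mathcal L(f)\le\mathcal R(f)$.

Conversely, fix $e$. For a value $u$ of the mutable noises $U_M$, define $h^u\in\mathcal B$ by $h_i^u:=g_i^e(\,\cdot\,,u_i)$. The loss is a Borel function of all the noises, and $U_M$ is independent of the others. Fubini's theorem gives

$$
r_e(f)=\int r_{h^u}(f)\,P^e(U_M\in du)\le\mathcal L(f).
$$

Thus $\mathcal R(f)=\mathcal L(f)$. If $r_e(f)$ equals this value, the integrand is at most $\mathcal L(f)$ and has mean $\mathcal L(f)$. It then equals $\mathcal L(f)$ for almost every $u$. ∎

## Appendix B. Variants of the assumptions

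Appx. A does not depend on this section.

### B.1 Models without densities

The expression $\mathbb E[Y\mid\boldsymbol x_S,do(\boldsymbol x_M)]$ requires a choice of version. A set can be null under every $do(\boldsymbol x_M)$ and still have probability one in some environment. An example is $\{x_M=x_1\}$, when $X_M$ copies a continuously distributed parent $X_1$. Formula (1) makes the choice when densities exist. Otherwise we use the following version.

**Proposition B.1.** *Let $\mathbf Z:=(\mathbf{Pa}(Y)\cup\mathbf X_C\cup\mathbf{Pa}(\mathbf X_C))\setminus\{Y\}$. There is a bounded Borel function $f_S$ of $\mathbf Z$ that equals $\mathbb E[Y\mid\mathbf X]$ almost surely in every environment whose mutable equations ignore $Y$.*

These environments include every $do(\boldsymbol x_M)$, so $f_S$ is a version of the required expression. They also include $e'$, which gives step i) of Appx. A.1. Step ii) uses only that $f_S$ is a function of $\mathbf Z$. Hence Thm. 4.1 holds without densities.

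*Proof.* We use disintegration with a parameter: a Borel probability kernel between standard Borel spaces factors as

$$
\kappa(da,db\mid z)=\kappa_1(da\mid z)\,\kappa_2(db\mid a,z),
$$

with Borel probability kernels $\kappa_1,\kappa_2$ (Bertsekas & Shreve, 1978, Prop. 7.27).

Relabel so that $X_1,\dots,X_k,Y,X_{k+1},\dots,X_d$ is a topological order. For $j=k,\dots,d$, we construct a kernel $\pi_j$ that reads only coordinates in $\mathbf Z$ and is the law of $Y$ given $\mathbf X_{\le j}$ in all the environments considered. Start with $\pi_k:=P(dy\mid\boldsymbol{pa}(y))$, and let $j>k$.

- If $j\notin C$, then $X_j$ is a function of $\mathbf X_{<j}$ and of a noise independent of $(Y,\mathbf X_{<j})$. Take $\pi_j:=\pi_{j-1}$.
- If $j\in C$, the law of $(X_j,Y)$ given $\mathbf X_{<j}$ is $\pi_{j-1}(dy\mid\boldsymbol x_{<j})\,P(dx_j\mid\boldsymbol{pa}(x_j))$. This kernel does not depend on the environment, and its parameters are coordinates in $\mathbf Z$. Disintegrate it with $a=x_j$ and $b=y$, and take $\pi_j:=\kappa_2$.

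Let $f_S$ be the mean of $\pi_d$. ∎

### B.2 Continuous bounded mechanisms

Suppose $\mathcal E$ consists only of the environments with continuous bounded mechanisms. Fixing an argument preserves both properties, so Appx. A.1 applies unchanged. In Appx. A.3, only $\mathcal L(f)\le\mathcal R(f)$ needs attention, since a Borel $h$ may no longer define a member of $\mathcal E$.

If all ranges are finite, there is nothing to prove. If the mutable variables range over intervals, fix $h\in\mathcal B$ and $0<\varepsilon<1$. By Lusin's theorem, $h_i$ restricts to a continuous function on a compact set $K_i$ that contains $\mathbf{Pa}(X_i)$ with probability at least $1-\varepsilon$ under $h$. By Tietze's theorem, this restriction has a continuous extension $k_i$ with the same minimum and maximum. Then $k=(k_i)_{i\in M}$ defines a member of $\mathcal E$.

Run $h$ and $k$ on the same noises. The runs coincide whenever $\mathbf{Pa}(X_i)\in K_i$ for all $i\in M$ in the run of $h$. Therefore

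$$
r_h(f)\le\mathcal R(f)+|M|\,\varepsilon\,\sup_{\boldsymbol x,y}(y-f(\boldsymbol x))^2.
$$

Letting $\varepsilon\downarrow0$ gives $\mathcal L(f)\le\mathcal R(f)$.

A discrete variable cannot depend both continuously and nontrivially on a parent that ranges over an interval. For such mixed models, Thm. 4.4 is to be read with Asm. 3.2 as stated.

### B.3 Why the environments must be rich

Let $X_2$ be uniform on $\{-1,1\}$. Let $Y=X_2$ with probability $3/4$, and $Y=-X_2$ otherwise. Let $X_M\in\{0,1\}$ have parents $X_2$ and $Y$, and set $X_1=X_MX_2$. The graphical condition holds, with $f_S=x_2/2$ and $f_{\{1\}}=x_1/2$.

Under the mechanism $X_M=(1+X_2Y)/2$, these predictors have risks $3/4$ and $7/16$, respectively. If $\mathcal E$ contained only this mechanism and small perturbations of it, $S$ would not be optimal. So any proof of Thm. 4.1 needs some richness of $\mathcal E$. Ours needs only closure under $e\mapsto e'$.
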